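# One Private Watermark Is Minimax Optimal at Every Entropy Level

Claude

*Autonomous unpublished manuscript*

## Abstract

A locally differentially private watermark lets an analyst estimate how many texts in a population came from a language model (LM), while revealing little about any one text. The Red-Green Sequence (RGS) watermark of Han and Hashimoto does this with a bias that depends on the unknown entropy of the texts and persists at every sample size. We remove this bias and determine the smallest error that any private watermark can have. Our Nested-Score Sequence (NSS) watermark decodes with a beam of width $M$ and needs no advance knowledge of the entropy. Suppose no completion has probability above $\rho$, for any $\rho\in[1/M,1)$ that the analyst picks after deployment. Then NSS gives an unbiased estimate of the prevalence. When the text distributions do not overlap, NSS is exactly minimax optimal among all $\varepsilon$-private watermarks, for every sample size $n$ and all such $\rho$ at once. For $\rho\ge 1/2$, the optimal mean squared error (MSE) is $(3+o(1))/(na^2)$ with $a=\min\{2(1-\rho)\sinh\varepsilon,\,1-e^{-\varepsilon}\}$. For bounded $\varepsilon$, we also find the minimax rate under arbitrary overlap and with no entropy floor. NSS attains it with $M=2$.

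## 1 Introduction

Most LM watermarks are built to identify individual texts (Kirchenbauer et al., 2023; Kuditipudi et al., 2024). Han and Hashimoto (2026) observed that monitoring often needs only the fraction of watermarked texts in a population, and that this fraction can be estimated under local differential privacy (DP). Their RGS watermark colors each sequence with a keyed hash, favors green sequences slightly, and rescales the observed green fraction.

How much RGS can favor green sequences depends on the entropy of each prompt's completions, which the analyst does not see. Its error bound therefore contains a squared bias that does not shrink with the sample size. Han and Hashimoto reduce this term by tuning the null green fraction, at a cost in variance. Their analysis leaves open whether the bias is a price of privacy, and what the best possible error is.

We settle both questions with the Nested-Score Sequence (NSS) watermark. Its key gives every sequence a family of uniform scores, one for each entropy level. The decoder spends its whole privacy budget on the score that matches the entropy of the current prompt. The scores are coupled through a martingale, so this one choice also gives the score of every lower entropy level a known distribution, and that distribution is the optimal one for the level.

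This gives three improvements on the RGS guarantee, under the same privacy definition and with a single shared key.

1. **No bias.** Above any entropy floor, the prevalence estimate is unbiased. Its MSE is at most $V_\rho/n$ plus a multiple of the overlap between the text distributions (Proposition 3).
2. **Exact optimality.** Without overlap, no private watermark has smaller worst-case risk, at any sample size and for any bounded loss. This holds even for competitors that are designed for one particular floor. The constant $V_\rho$ cannot be improved (Proposition 4).
3. **The optimal rate without a floor.** For bounded $\varepsilon$, any bound on the share of low-entropy texts and any amount of overlap, we determine the minimax MSE up to constants (Proposition 6). This identifies exactly when consistent private estimation is possible.

## 2 Related Work

The closest work is Han and Hashimoto (2026). We use their population model and privacy definition, and our selection rule applies the reweighting of their parallel sampler to every score threshold at once. Selecting among several completions with a keyed score also appears in nonprivate watermarks (Giboulot and Furon, 2024; Bahri and Wieting, 2024). Kim et al. (2026) impose key-conditional divergence constraints in order to embed messages in individual texts.

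Other work estimates proportions for a fixed, nonprivate watermark. Li et al. (2025b) show that the proportion is not identifiable from red-green labels, and give efficient estimators for continuous scores when reference samples are available. Without such samples, Chai and Wang (2026) show that Gumbel-max scores give rates slower than $n^{-1/2}$ at low entropy. Ye (2026) bounds the prevalence of edited watermarked documents by an interval. We instead optimize over the watermark itself. This has been done for detection by Huang et al. (2023), and under a min-entropy constraint by Tsur et al. (2025), in both cases without local DP. The extremal distribution $w^\rho$ below is the least favorable distribution of Li et al. (2025a) and Tsur et al. (2025).

Our tools are classical. The rounding step is pivotal sampling (Deville and Tillé, 1998), and its use inside a beam resembles the particle filter of Fearnhead and Clifford (2003). The selection rule is the greedy algorithm of Edmonds (1970), and our bound on attainable score distributions parallels Border (1991). We compare experiments with the theorem of Blackwell (1953), as Kairouz et al. (2015) did for randomized response. The coupling of scores uses Kellerer (1972) and Jourdain and Margheriti (2020). Koufogiannis et al. (2016) use a related idea to couple noise across privacy levels, whereas we couple keys across entropy levels.

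## 3 Problem Setup

### 3.1 Private watermarks

Let $\mathcal Y$ be the countably infinite set of finite token sequences. A base model distribution $p$ on $\mathcal Y$ has a length limit, and hence finite support. A watermark consists of a random key $k$, with values in any measurable space, and a randomized decoder $\Gamma(k;p)$ whose output has law $q(\cdot\mid k)$.

**Definition 1** (Han and Hashimoto, 2026). A watermark is $\varepsilon$-locally DP if $e^{-\varepsilon}p(y)\le q(y\mid k)\le e^{\varepsilon}p(y)$ for all $p$, $k$ and $y$.

Summing over a set $A$ and over its complement gives

$$q(A\mid k)\le f(p(A)),\qquad f(x):=\min\{e^{\varepsilon}x,\;1-e^{-\varepsilon}(1-x)\}.\tag{1}$$

The function $f$ is concave, with $f(0)=0$, $f(1)=1$ and slopes $e^{\varepsilon}$ and $e^{-\varepsilon}$.

### 3.2 Populations, entropy and overlap

A population is a list $(W_i,p_i)_{i=1}^n$ fixed independently of the key. If $W_i=0$, then $Y_i\sim p_i$, where $p_i$ is any distribution on $\mathcal Y$. If $W_i=1$, then $p_i$ is a base model distribution and $Y_i=\Gamma(k;p_i)$. The texts are independent given $k$. The analyst sees $k$ and $Y_1,\dots,Y_n$, and estimates $\lambda=\frac1n\sum_iW_i$. All risks are averaged over the key.

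We measure entropy by $\|p\|_\infty=\max_yp(y)$, so that $\|p\|_\infty\le\rho$ is a min-entropy floor of $\ln(1/\rho)$. We measure the lack of diversity by the *overlap*

$$\kappa=\frac1{n^2}\sum_{i\ne j}\langle p_i,p_j\rangle,\qquad\langle p_i,p_j\rangle=\sum_yp_i(y)p_j(y).$$

Let $\mathcal C_n(\rho,\kappa)$ be the class of populations with overlap at most $\kappa$ in which every watermarked text has $\|p_i\|_\infty\le\rho$.

### 3.3 The persistent bias of RGS

RGS makes each sequence green independently with probability $\pi_0$. Its moment estimator is $\tilde\lambda_{\rm RGS}=(\bar H-\pi_0)/d$, where $\bar H$ is the observed green fraction. The nominal separation is $d=f(\pi_0)-\pi_0$ for the parallel sampler and $d=e^\varepsilon\pi_0/(e^\varepsilon\pi_0+1-\pi_0)-\pi_0$ for the rejection sampler. With an unlimited candidate budget, Propositions 3 and 4 of Han and Hashimoto give

$$\mathbb E[(\tilde\lambda_{\rm RGS}-\lambda)^2]\le\frac1{4nd^2}+\frac{\lambda^2}{d^2}\big(\mathbb E_k[B(k)]\big)^2+o(1).\tag{2}$$

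Here $B(k)$ is the gap between the actual and nominal green rates of the watermarked texts. The last term vanishes as $\|\bar p_0\|_2,\|\bar p_1\|_2\to0$, where $\bar p_0$ and $\bar p_1$ are the average distributions of the two groups. This diversity assumption implies $\kappa\to0$, since $\kappa\le\max\{\|\bar p_0\|_2^2,\|\bar p_1\|_2^2\}$.

No tuning removes the middle term of (2).

**Fact 1** (RGS bias). Suppose each watermarked $p_i$ has two atoms, of masses $1-\delta$ and $\delta\le1/2$. For either sampler, every $\pi_0$, every candidate budget and every $n$,
$$\mathbb E[\tilde\lambda_{\rm RGS}]\le(1+e^\varepsilon)\,\delta\,\lambda.$$

The proof is in Appendix B.2.1. At $\varepsilon=1$ and $\delta=0.1$, the mean estimate is below $0.38\lambda$.

## 4 The Nested-Score Sequence (NSS) Watermark

### 4.1 Nested scores

We first describe the score distribution that we aim for at each entropy level. For $\rho\in(0,1]$, put $r=\lceil1/\rho\rceil$ and
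$$w^\rho=(\rho,\dots,\rho,\,1-(r-1)\rho)\in\mathbb R^r.$$
With $U_1,\dots,U_r$ independent and uniform on $[0,1]$, define

$$F_\rho(t)=\mathbb E\,f\Big(\sum_{j=1}^rw_j^\rho\,\mathbf 1\{U_j\le t\}\Big),\qquad L_\rho=F_\rho'.\tag{3}$$

Then $F_\rho$ is a polynomial distribution function on $[0,1]$ with density $L_\rho$. For $\rho\ge1/2$, expanding (3) gives $F_\rho(t)=t+a_\rho t(1-t)$, so that

$$L_\rho(t)=1+a_\rho(1-2t),\qquad a_\rho=f(\rho)+f(1-\rho)-1=\min\{2(1-\rho)\sinh\varepsilon,\;1-e^{-\varepsilon}\}.\tag{4}$$

One might expect that serving many levels requires dividing the privacy budget among them. The following coupling avoids this.

**Lemma 1** (Nested scores). For $\rho<1$, the density $L_\rho$ is strictly decreasing, with values in $[e^{-\varepsilon},e^\varepsilon]$. There is a process $u=(u_\rho)_{0<\rho<1}$ such that each $u_\rho$ is uniform on $[0,1]$ and

$$\mathbb E[L_{\rho'}(u_{\rho'})\mid u_\rho]=L_\rho(u_\rho)\qquad\text{whenever }\rho'\le\rho.\tag{5}$$

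We prove this in Appendix B.1.2. At $\rho=1$ we have $L_1\equiv1$, and we set $u_1=0$. As for RGS, we model the keyed hash as a truly random function.

**Assumption 1** (Ideal scores). The key assigns to the sequences $y\in\mathcal Y$ independent copies $u(y)$ of the process in Lemma 1.

Appendix A gives explicit constructions for all levels $\rho\ge1/2$ and for any finite set of levels.

### 4.2 Algorithm

The decoder first replaces $p$ by a random distribution that has mean $p$ and whose nonzero weights are exactly $w^\rho$ for a suitable $\rho$. It does so with the following rounding procedure.

> **Algorithm 1: Round$(w,c)$**
>
> While two entries of $w$ have weights $x,x'\in(0,c)$:
> 1. Set $h=\min\{c,\,x+x'\}$ and $l=x+x'-h$.
> 2. Replace $(x,x')$ by $(h,l)$ with probability $(x-l)/(h-l)$, and by $(l,h)$ otherwise.
>
> Discard the entries of weight zero and return $w$.

> **Algorithm 2: NSS generation**
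>
> **Require:** base distribution $p$, beam width $M\ge2$, privacy budget $\varepsilon$, key $k$.
> 1. Give weight $1$ to the empty prefix.
> 2. Repeat until every entry is a finished sequence. Replace each unfinished prefix $v$ by its one-token extensions $vz$, with weights $w(v)\,p(z\mid v)$. Then set $w\leftarrow\text{Round}(w,1/M)$.
> 3. Set $\rho(p)=\max_yw(y)$ and $w\leftarrow\text{Round}(w,\rho(p))$.
> 4. List the remaining sequences as $y_1,y_2,\dots$ in increasing order of $u_{\rho(p)}(y)$, breaking ties in a fixed order. Set $T_0=0$ and $T_j=w(y_1)+\dots+w(y_j)$.
> 5. Return $y_j$ with probability $f(T_j)-f(T_{j-1})$.

After each rounding the beam holds at most $M$ entries. Thus NSS uses at most $M$ next-token distributions per position, like the parallel RGS sampler with $M$ candidates. The level in step 3 is not random: it equals $\max\{\|p\|_\infty,1/M\}$ (Lemma 3). We also allow $M=\infty$, with $1/M=0$, in which case step 2 returns $p$ itself.

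**Proposition 1** (NSS privacy). NSS is $\varepsilon$-locally DP, with no condition on the entropy of the base distribution.

The next statement is what removes the bias.

**Proposition 2** (Calibration). Let $Y$ be the output of NSS on $p$. For every bounded measurable $\phi$,

$$\mathbb E[\phi(u(Y))]=\mathbb E\big[\phi(u)\,L_{\rho(p)}(u_{\rho(p)})\big].\tag{6}$$

In particular, for every $\rho\in[1/M,1)$ with $\|p\|_\infty\le\rho$, the score $u_\rho(Y)$ has density exactly $L_\rho$.

Both proofs are deferred to Appendix B.1.

### 4.3 Connection to randomized response

Randomized response (Warner, 1965) is unbiased because the law of the report is known in both groups. Proposition 2 restores this property for watermarks. The score $u_\rho(Y_i)$ is uniform for every unwatermarked text, and has density $L_\rho$ for every watermarked text above the floor.

We call the corresponding survey the *reference experiment* $\mathcal E_n(\rho)$. Given $W\in\{0,1\}^n$, it produces $n$ independent reports. Report $i$ is uniform if $W_i=0$ and has density $L_\rho$ if $W_i=1$.

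## 5 Estimation

### 5.1 Moment estimator

Fix $\rho<1$. The Fisher information of a mixture of reports, and the resulting variance constant, are

$$J_\rho(\theta)=\int_0^1\frac{(L_\rho(t)-1)^2}{1-\theta+\theta L_\rho(t)}\,dt,\qquad V_\rho=\max_{\theta\in[0,1]}\Big\{\frac1{J_\rho(\theta)}-\theta(1-\theta)\Big\}.\tag{7}$$

Let $\theta_*$ attain the maximum. We use the efficient mixture score, as do Li et al. (2025b), evaluated at $\theta_*$:

$$\psi_\rho=\theta_*+\frac1{J_\rho(\theta_*)}\cdot\frac{L_\rho-1}{1-\theta_*+\theta_*L_\rho},\qquad\tilde\lambda_\rho=\frac1n\sum_{i=1}^n\psi_\rho(u_\rho(Y_i)).\tag{8}$$

Write $\hat\lambda_\rho$ for the projection of $\tilde\lambda_\rho$ onto $[0,1]$, and let $D_\rho=\max\psi_\rho-\min\psi_\rho$.

**Proposition 3** (Key-averaged MSE). Use NSS, and let $\rho\in[1/M,1)$. For every population in $\mathcal C_n(\rho,\kappa)$, we have $\mathbb E[\tilde\lambda_\rho]=\lambda$ and

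$$\mathbb E[(\hat\lambda_\rho-\lambda)^2]\le\mathbb E[(\tilde\lambda_\rho-\lambda)^2]\le\frac{V_\rho}n+\frac{e^{2\varepsilon}D_\rho^2}4\,\kappa.$$

The proof is in Appendix B.2.4. Unlike (2), this bound has no bias term and holds at a finite budget $M$. It tends to zero under the diversity assumption of Han and Hashimoto. The constants are explicit at both ends of the entropy range.

**Fact 2** (Values of the constant). For $\rho\in[1/2,1)$,
$$\psi_\rho(t)=\frac{3(1-2t)}{a_\rho},\qquad V_\rho=\frac3{a_\rho^2},\qquad D_\rho=\frac6{a_\rho}.$$
As $\rho\to0$, $V_\rho$ tends to $e^\varepsilon/(e^\varepsilon-1)^2$, the variance constant of optimal randomized response.

See Appendix B.2.5. In the example after Fact 1, with no overlap, NSS with $M=2$ has MSE below $55/n$.

### 5.2 Optimality among all private watermarks

We now compare NSS with every $\varepsilon$-locally DP watermark. A competitor may use any key distribution and unlimited computation, and may be designed for the given $n$ and $\rho$. Its estimator may be any randomized function of the key and the full texts.

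**Proposition 4** (Exact minimax optimality). Fix $\varepsilon>0$ and $M\in\{2,3,\dots,\infty\}$. The same NSS watermark satisfies the following for every $\rho\in[1/M,1)$.

1. For every $n$ and every bounded measurable loss $\ell:[0,1]\times\{0,1\}^n\to[0,\infty)$, the minimax risk
$$\inf_{\Gamma}\ \inf_{\hat\lambda}\ \sup_{\mathcal C_n(\rho,0)}\mathbb E[\ell(\hat\lambda,W)]$$
over all $\varepsilon$-locally DP watermarks equals the minimax risk of $\mathcal E_n(\rho)$. NSS attains the outer infimum.
2. If $n\kappa_n\to0$, then
$$\inf_\Gamma\ \inf_{\hat\lambda}\ \sup_{\mathcal C_n(\rho,\kappa_n)}\mathbb E[(\hat\lambda-\lambda)^2]=\frac{V_\rho+o(1)}n,$$
and NSS with the estimator $\hat\lambda_\rho$ attains this value.

The proof is in Appendix B.2.7. It places the weights $w^\rho$ on random sequences, and shows that the output of any private watermark can then be simulated from the reference experiment. One consequence is that a provider gains nothing, in worst-case risk, from knowing which floor the analyst will use.

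### 5.3 Bias control without an entropy floor

A population may contain nearly deterministic completions, so that no useful floor holds for all texts. For $\delta\in(0,1/2]$, define the *entropy profile*

$$\beta(\delta)=\frac1n\big|\{i:W_i=1,\ \|p_i\|_\infty>1-\delta\}\big|.$$

Only the texts counted by $\beta(\delta)$ contribute bias at level $1-\delta$.

**Proposition 5** (MSE for arbitrary populations). Use NSS with any $M\ge2$, and let $\rho=1-\delta$ with $\delta\in(0,1/2]$. For every population with overlap $\kappa$, we have $\lambda-\beta(\delta)\le\mathbb E[\tilde\lambda_\rho]\le\lambda$ and

$$\mathbb E[(\hat\lambda_\rho-\lambda)^2]\le\beta(\delta)^2+\frac1{a_\rho^2}\Big(\frac6n+9e^{2\varepsilon}\kappa\Big).$$

The proof is in Appendix B.2.8. The parameter $\pi_0$ of RGS has to be fixed before any text is generated. Here the analyst chooses $\delta$ afterwards, and can lower it as more texts arrive.

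This tradeoff is optimal for every profile. For a nondecreasing $b:(0,1/2]\to[0,1]$, let $\mathcal D_n(b,\kappa)$ be the class of populations with $\beta\le b$ and overlap at most $\kappa$. Put

$$\omega=\frac{1/n+\kappa}{\varepsilon^2},\qquad R=\min\Big\{1,\ \inf_{0<\delta\le1/2}\Big(b(\delta)^2+\frac\omega{\delta^2}\Big)\Big\}.$$

**Proposition 6** (Minimax rate). For each $\bar\varepsilon>0$ there are constants $c,C>0$ such that, for all $\varepsilon\in(0,\bar\varepsilon]$, $n\ge1$, $\kappa\in[0,1]$ and nondecreasing $b$,

$$cR\le\inf_\Gamma\inf_{\hat\lambda}\sup_{\mathcal D_n(b,\kappa)}\mathbb E[(\hat\lambda-\lambda)^2]\le\inf_{0<\delta\le1/2}\ \sup_{\mathcal D_n(b,\kappa)}\mathbb E_{\rm NSS}[(\hat\lambda_{1-\delta}-\lambda)^2]\le CR.$$

Here $\Gamma$ ranges over all $\varepsilon$-locally DP watermarks, and NSS may use any $M\ge2$.

We defer the proof to Appendix B.2.9. Three cases illustrate the result.

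- With a floor $\|p_i\|_\infty\le1-\delta$, where $\delta\le 1/2$, the minimax MSE is of order $\min\{1,(1/n+\kappa)/(\varepsilon\delta)^2\}$. So every private watermark pays for overlap.
- With $b(\delta)=\delta^\gamma$ for a fixed $\gamma>0$, it is of order $\min\{1,\omega^{\gamma/(\gamma+1)}\}$.
- For fixed $\varepsilon$ and $b$, uniformly consistent estimation over $\mathcal D_n(b,\kappa_n)$ is possible if and only if $\kappa_n\to0$ and $b(\delta)\to0$ as $\delta\to0$.

## 6 Discussion

Above any entropy floor, privacy forces variance but no bias, and one watermark attains the optimal variance at all floors together. Our results are theoretical, and we have not run experiments. NSS needs next-token probabilities, while RGS needs only samples, and the RGS rejection sampler can be cheaper. Exact optimality at level $\rho$ uses a beam of width $\lceil1/\rho\rceil$, and it would be useful to reduce this cost at high entropy. For $M>2$, our construction of the scores is explicit on any finite set of levels, but the version with all levels relies on an existence theorem. Like RGS, NSS hashes whole sequences and protects one response at a time. We do not address edits or repeated queries by one user.

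## Appendix A. Keyed score construction

In an implementation, a keyed hash of $y$ supplies the randomness for one of the following constructions.

**All levels $\rho\ge1/2$.** These are the only levels used when $M=2$. Let $N(\cdot)$ be a rate-one Poisson process, and let $Z_0,Z_1,\dots$ be independent uniforms, independent of $N$. Set
$$u_\rho=Z_{N(\ln(1/a_\rho))}.$$
For $\rho'\le\rho$, the process has no jump between the two corresponding times with probability $a_\rho/a_{\rho'}$. This event is independent of $u_\rho$. On it $u_{\rho'}=u_\rho$, and off it the two scores are independent uniforms. By (4), $\mathbb E[L_{\rho'}(u_{\rho'})\mid u_\rho]=1+a_\rho(1-2u_\rho)$, which is (5).

**A finite set of levels.** We adapt the inverse transform coupling of Jourdain and Margheriti (2020). For consecutive levels $\rho'<\rho$, we build a kernel that preserves the uniform law and maps the density $L_{\rho'}$ to $L_\rho$.

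Let $H=L_{\rho'}-L_\rho$, which is a polynomial. If $H\equiv0$, use the identity kernel. Otherwise let $H_+$ and $H_-$ be its positive and negative parts, which have equal integrals. For $0<z<\int_0^1H_+$, define
$$x_\pm(z)=\inf\Big\{t:\int_0^tH_\pm\ge z\Big\}.$$
Up to finite sets, $x_+$ and $x_-$ are bijections onto $\{H>0\}$ and $\{H<0\}$, and they carry $dz$ to $H_\pm(t)\,dt$. Appendix B.1.2 shows that $F_{\rho'}\ge F_\rho$, so $x_+(z)\le x_-(z)$. Since $L_\rho$ decreases,
$$g(z):=L_{\rho'}(x_+)-L_{\rho'}(x_-)\ge|H(x_+)|+|H(x_-)|.$$
The kernel moves $x_\pm(z)$ to $x_\mp(z)$ with probability $|H(x_\pm(z))|/g(z)$, and otherwise leaves its input unchanged.

Under an input density $\varphi$, the net mass moved from $x_+(z)$ to $x_-(z)$ is $(\varphi(x_+)-\varphi(x_-))\,dz/g(z)$. This is zero for $\varphi\equiv1$. For $\varphi=L_{\rho'}$ it is $dz$, so the output density is $L_{\rho'}-H_++H_-=L_\rho$.

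Draw the score of the smallest level uniformly and apply these kernels in turn. Every score is uniform, and $\mathbb E[\phi(u_\rho)L_{\rho'}(u_{\rho'})]=\int\phi L_\rho$ for all bounded $\phi$ and all levels $\rho'\le\rho$. This is (5). In this version, step 3 of Algorithm 2 raises $\rho(p)$ to the next available level, or to $1$ if there is none. The proofs of Propositions 1–4 then apply unchanged at the available levels.

## Appendix B. Proofs

### B.1 Sampler proofs

#### B.1.1 Rounding and the beam

**Lemma 2** (Rounding). Let $w$ be a finite probability vector, $c\in(0,1]$, and $w'=\text{Round}(w,c)$. Then $w'$ is a probability vector with $\mathbb E[w']=w$ and at most $\lceil1/c\rceil$ positive entries. Entries of weight at least $c$ are unchanged, and the others end at weight at most $c$. If $\max w\le c$, the positive entries of $w'$ are a rearrangement of $w^c$.

*Proof.* In each step $l<x,x'<h$, so the stated probability lies in $(0,1)$. The step preserves the sum of the two weights and the mean of each. It sends at least one of them to $0$ or $c$, so the number of steps is bounded. At the end, at most one weight lies in $(0,c)$. The remaining claims follow because the weights sum to one. ∎

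**Lemma 3** (Beam weights). In Algorithm 2, $\rho(p)=\max\{\|p\|_\infty,1/M\}$. After step 3, $w$ is independent of the key, has mean $p$, and places the weights $w^{\rho(p)}$ on distinct sequences.

*Proof.* For $M=\infty$ this is Lemma 2, so let $M$ be finite. Write $p(v)$ for the probability of a prefix. After each round of step 2, the following hold for all prefixes of the current length and all sequences that finished earlier:
$$\mathbb E[w(v)]=p(v),\qquad w(v)\le\max\{p(v),1/M\},\qquad w(v)=p(v)\ \text{ if }p(v)\ge1/M.$$
Indeed, they hold for the empty prefix. Extension preserves them because $p(vz)=p(v)p(z\mid v)$ and $p(z\mid v)\le1$. Rounding preserves them by Lemma 2.

At the end of step 2 there are at most $M$ entries, so $\max w\ge1/M$. The last two properties then give $\max w=\max\{\|p\|_\infty,1/M\}$. Now apply Lemma 2 to step 3. Steps 1–3 do not use the key. ∎

#### B.1.2 Proof of Lemma 1

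Let $S_j(t)=\sum_{l\ne j}w_l^\rho\mathbf 1\{U_l\le t\}$. The expectation in (3) is multilinear in the success probabilities of the $r$ indicators. Differentiating gives

$$L_\rho(t)=\sum_{j=1}^r\mathbb E\big[f(S_j(t)+w^\rho_j)-f(S_j(t))\big].\tag{9}$$

The $j$th term lies between $e^{-\varepsilon}w_j^\rho$ and $e^\varepsilon w_j^\rho$. It is nonincreasing in $t$ because $f$ is concave. For $\rho<1$ we have $L_\rho(0)=\sum_jf(w_j^\rho)>1=\int L_\rho$. So $L_\rho$ is a nonconstant, nonincreasing polynomial, and hence strictly decreasing.

Let $\rho'\le\rho$. By Lemma 2, $w^{\rho'}$ is an average of rearrangements of $w^\rho$, padded with zeros. The expectation in (3) is a symmetric concave function of the weight vector, so $F_{\rho'}\ge F_\rho$. For uniform $U$ and real $x$, monotonicity of $L_\rho$ gives
$$\mathbb E(L_\rho(U)-x)_+=\max_{t\in[0,1]}\{F_\rho(t)-xt\}\le\mathbb E(L_{\rho'}(U)-x)_+.$$
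Both $L_\rho(U)$ and $L_{\rho'}(U)$ have mean one. Therefore the laws of $L_{e^{-s}}(U)$ increase in the convex order as the min-entropy $s\ge0$ grows.

Kellerer (1972) proved that integrable laws on $\mathbb R$, indexed by $s\ge0$ and increasing in the convex order, are the marginals of a martingale. Let $(X_s)$ be such a martingale for our family, and set $u_\rho=L_\rho^{-1}(X_{\ln(1/\rho)})$. Each $u_\rho$ is uniform and generates the same $\sigma$-field as $X_{\ln(1/\rho)}$. The martingale property gives (5). ∎

#### B.1.3 Proof of Proposition 1

Fix the key and condition on $w$ after step 3. The probabilities in step 5 sum to $f(1)-f(0)=1$. By the slopes of $f$, each $y$ is returned with probability between $e^{-\varepsilon}w(y)$ and $e^\varepsilon w(y)$. Average over $w$, using $\mathbb E[w(y)]=p(y)$ from Lemma 3. ∎

#### B.1.4 Proof of Proposition 2

Write $\rho'=\rho(p)$ and condition on $w$. Label its atoms $z_1,\dots,z_r$ so that $w(z_j)=w_j^{\rho'}$. Their score processes are independent copies of $u$.

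Condition also on $u(z_j)$, and put $t=u_{\rho'}(z_j)$. The total weight listed before $z_j$ is distributed as $S_j(t)$. So $z_j$ is returned with probability equal to the $j$th term of (9) at level $\rho'$. Multiplying by $\phi(u(z_j))$, taking expectations and summing over $j$ gives (6).

If $\rho\ge1/M$ and $\|p\|_\infty\le\rho$, then $\rho'\le\rho$. For bounded $\phi$ on $[0,1]$, equations (6) and (5) give
$$\mathbb E[\phi(u_\rho(Y))]=\mathbb E[\phi(u_\rho)L_{\rho'}(u_{\rho'})]=\int_0^1\phi L_\rho.\qquad∎$$

### B.2 Estimation proofs

#### B.2.1 Proof of Fact 1

Both RGS samplers are $\varepsilon$-locally DP (Han and Hashimoto, 2026, Propositions 1 and 2). By (1) and (3), a watermarked text is green with key-averaged probability at most
$$F_{1-\delta}(\pi_0)=\pi_0+a_{1-\delta}\,\pi_0(1-\pi_0).$$
An unwatermarked text is green with probability $\pi_0$. Both formulas for $d$ give $d\ge(1-e^{-\varepsilon})\pi_0(1-\pi_0)$. Hence
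$$\mathbb E[\tilde\lambda_{\rm RGS}]\le\frac{a_{1-\delta}\,\lambda}{1-e^{-\varepsilon}}\le\frac{2\delta\sinh\varepsilon}{1-e^{-\varepsilon}}\,\lambda=(1+e^\varepsilon)\delta\lambda.\qquad∎$$

#### B.2.2 Moments of the score

**Lemma 4.** The function $\psi_\rho$ has mean $0$ under the uniform law and mean $1$ under $L_\rho$. Its variances $v_0$ and $v_1$ under these laws are at most $V_\rho$.

*Proof.* We drop $\rho$ from the notation. On an open interval containing $[0,1]$, the function $m_\theta=1-\theta+\theta L$ is positive and $V(\theta)=1/J(\theta)-\theta(1-\theta)$ is smooth.

Put $s=(L-1)/m_{\theta_*}$. Then $\int sm_{\theta_*}=0$ and $\int s(L-1)=J(\theta_*)$. It follows that $\int s=-\theta_*J(\theta_*)$ and $\int sL=(1-\theta_*)J(\theta_*)$, which gives the two means.

For every $\theta$ in the interval, Cauchy–Schwarz gives
$$1=\Big(\int(\psi-\theta)(L-1)\Big)^2\le J(\theta)\int(\psi-\theta)^2m_\theta=J(\theta)\big[(1-\theta)v_0+\theta v_1+\theta(1-\theta)\big],$$
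with equality at $\theta_*$. So the line $(1-\theta)v_0+\theta v_1$ lies above $V(\theta)$ and touches it at $\theta_*$. It is therefore the tangent line there. Since $\theta_*$ maximizes $V$ on $[0,1]$, we have $V'(\theta_*)(\theta-\theta_*)\le0$ for $\theta\in[0,1]$. Evaluating the tangent at $0$ and $1$ gives $v_0,v_1\le V(\theta_*)=V_\rho$. ∎

#### B.2.3 Covariance from the shared key

**Lemma 5.** Use NSS on any population, and let $X_i=\psi_\rho(u_\rho(Y_i))$. For $i\ne j$,
$$\operatorname{Cov}(X_i,X_j)\le\tfrac14e^{2\varepsilon}D_\rho^2\langle p_i,p_j\rangle.$$

*Proof.* Let $\mu_i(k)=\mathbb E[X_i\mid k]$. Conditional independence gives $\operatorname{Cov}(X_i,X_j)=\operatorname{Cov}(\mu_i,\mu_j)$. We claim that, if two keys $k$ and $k'$ differ only at the sequence $y$, then

$$|\mu_i(k)-\mu_i(k')|\le e^\varepsilon D_\rho\,p_i(y).\tag{10}$$

For an unwatermarked text this is immediate. For a watermarked text, condition on $w$. By symmetry, assume that $y$ is listed no later under $k'$ than under $k$. The weight listed before any other sequence $z$ is then at least as large under $k'$. Since $f$ is concave, $z$ is no more likely to be returned under $k'$ than under $k$. We can thus couple the two outputs so that they equal the same $z\ne y$, unless $k'$ returns $y$. That event has probability at most $e^\varepsilon w(y)$, and off it the two values of $X_i$ agree. Averaging over $w$ proves (10).

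Enumerate $\mathcal Y$ and reveal the independent processes $u(y)$ one at a time. Let $\Delta_{i,y}$ be the martingale differences of $\mu_i$. By (10), $\Delta_{i,y}$ lies conditionally in an interval of length $e^\varepsilon D_\rho p_i(y)$. Hence $\mathbb E[\Delta_{i,y}^2]\le e^{2\varepsilon}D_\rho^2p_i(y)^2/4$. The martingales are bounded, so they converge in $L^2$. Orthogonality and Cauchy–Schwarz now give
$$\operatorname{Cov}(\mu_i,\mu_j)=\sum_y\mathbb E[\Delta_{i,y}\Delta_{j,y}]\le\tfrac14e^{2\varepsilon}D_\rho^2\sum_yp_i(y)p_j(y).\qquad∎$$

#### B.2.4 Proof of Proposition 3

An unwatermarked text is independent of the key, so its score is uniform. A watermarked text has score density $L_\rho$, by Proposition 2. Lemma 4 gives $\mathbb E[X_i]=W_i$ and $\operatorname{Var}(X_i)\le V_\rho$. Sum these variances and the covariances in Lemma 5, and divide by $n^2$. Projection onto $[0,1]$ does not increase the error. ∎

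#### B.2.5 Proof of Fact 2

Let $\rho\ge1/2$ and $a=a_\rho$. Substituting $x=1-2t$ and pairing $x$ with $-x$ gives
$$J_\rho(\theta)=\int_0^1\frac{a^2x^2}{1-\theta^2a^2x^2}\,dx\ge\frac{a^2}3,$$
with equality only at $\theta=0$. So $\theta_*=0$, and the three formulas follow from (7) and (8).

The sum inside (3) has mean $t$ and variance at most $\rho/4$. Hence $F_\rho\to f$ as $\rho\to0$. By concavity, $L_\rho\to f'$ except at the kink $\tau=1/(1+e^\varepsilon)$, and by boundedness the convergence holds in $L^1$. The integrand of (7) is Lipschitz in $L_\rho\in[e^{-\varepsilon},e^\varepsilon]$, uniformly in $\theta\in[0,1]$. Thus $J_\rho$ converges uniformly to the value of (7) at $f'$.

That value is the Fisher information of a bit with mean $\pi_\theta=\tau+\theta(1-2\tau)$, namely $(1-2\tau)^2/(\pi_\theta(1-\pi_\theta))$. Its reciprocal minus $\theta(1-\theta)$ equals $\tau(1-\tau)/(1-2\tau)^2=e^\varepsilon/(e^\varepsilon-1)^2$ for every $\theta$. ∎

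#### B.2.6 Simulating an arbitrary private watermark

Fix $\rho<1$, $r=\lceil1/\rho\rceil$, and disjoint blocks $B_1,\dots,B_n\subset\mathcal Y$ of size $N$. Given $W$, the *block prior* draws the $p_i$ independently as follows.

- If $W_i=0$, then $p_i$ is the uniform law $P_i$ on $B_i$.
- If $W_i=1$, draw $Z_{i1},\dots,Z_{ir}$ independently from $P_i$, and set $p_i(y)=\sum_jw_j^\rho\mathbf 1\{Z_{ij}=y\}$.

The overlap is zero. Outside an event of probability at most $nr^2/N$, no draw is repeated, and every watermarked $p_i$ has weights exactly $w^\rho$.

**Lemma 6** (Simulation). Fix any $\varepsilon$-locally DP watermark and any key $k$. There is a Markov kernel, not depending on $W$, that maps the reports of $\mathcal E_n(\rho)$ to the law of $(Y_1,\dots,Y_n)$ given $k$ and $W$ under the block prior.

*Proof.* Given $k$ and $W$, the texts are independent. Text $i$ has law $P_i$ if $W_i=0$. If $W_i=1$, it has some law $Q_i$, which is supported on $B_i$ by privacy. For $A\subset B_i$, equations (1) and (3) give
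$$Q_i(A)\le\mathbb E f(p_i(A))=F_\rho(P_i(A)).$$
For a randomized test $\phi:B_i\to[0,1]$, concavity of $F_\rho$ then gives
$$\mathbb E_{Q_i}[\phi]=\int_0^1Q_i(\phi>x)\,dx\le\int_0^1F_\rho(P_i(\phi>x))\,dx\le F_\rho(\mathbb E_{P_i}[\phi]).$$
In the reference experiment, rejecting when a report is at most $t$ has size $t$ and power $F_\rho(t)$.

Blackwell's theorem for two hypotheses (Blackwell, 1953) states the following. If every test of $P$ against $Q$ is matched by a test of $P'$ against $Q'$ with the same size and at least the same power, then one Markov kernel maps $P'$ to $P$ and $Q'$ to $Q$. So some kernel maps the uniform law to $P_i$ and $L_\rho$ to $Q_i$. Take the product over $i$. ∎

#### B.2.7 Proof of Proposition 4

**Part 1.** Let $\mathcal R$ be the minimax risk of $\mathcal E_n(\rho)$ over randomized rules.

If the overlap is zero, the $p_i$ have disjoint supports. Under NSS, $u_\rho(Y_i)$ depends only on the key restricted to the support of $p_i$ and on independent sampling randomness. The scores are therefore independent, and by Proposition 2 they form exactly $\mathcal E_n(\rho)$. So NSS has minimax risk at most $\mathcal R$.

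Conversely, the risk vectors of randomized rules in $\mathcal E_n(\rho)$ form a bounded convex subset of $\mathbb R^{2^n}$. By the minimax theorem, some prior on $W$ has Bayes risk $\mathcal R$. Draw $W$ from it, and draw the population from the block prior.

Take any private watermark and estimator. For each fixed key, Lemma 6 turns the estimator into a randomized rule for $\mathcal E_n(\rho)$ with the same average risk. That risk is at least $\mathcal R$, and the same holds after averaging over the key. The population is independent of the key, and lies outside $\mathcal C_n(\rho,0)$ with probability at most $nr^2/N$. So the worst-case risk on the class is at least $\mathcal R-(\sup\ell)\,nr^2/N$. Let $N\to\infty$.

**Part 2.** Proposition 3 gives the upper bound. Since $\mathcal C_n(\rho,0)\subset\mathcal C_n(\rho,\kappa_n)$, part 1 reduces the lower bound to $\mathcal E_n(\rho)$. By convexity of the loss, it suffices to consider nonrandomized estimators there.

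Draw $\theta\sim\operatorname{Beta}(\alpha_1,\alpha_2)$ with $\alpha_1,\alpha_2>2$, and then draw the $W_i$ independently from $\operatorname{Bernoulli}(\theta)$. Given $\theta$, the reports are independent with density $1-\theta+\theta L_\rho$. The prior density vanishes at both endpoints and has finite Fisher information $J_{\rm prior}$. The van Trees inequality (Gill and Levit, 1995) therefore gives, for every estimator $\hat\theta$,
$$\mathbb E[(\hat\theta-\theta)^2]\ge\frac1{n\,\mathbb E[J_\rho(\theta)]+J_{\rm prior}}.$$

Given $\hat\lambda$, take $\hat\theta=(\alpha_1+n\hat\lambda)/(\alpha_1+\alpha_2+n)$. The mean of $\theta$ given $W$ and the reports is $\bar\theta=(\alpha_1+n\lambda)/(\alpha_1+\alpha_2+n)$. Hence
$$\mathbb E[(\hat\theta-\theta)^2]=\mathbb E[(\hat\theta-\bar\theta)^2]+\mathbb E[(\bar\theta-\theta)^2]\le\mathbb E[(\hat\lambda-\lambda)^2]+\mathbb E[(\lambda-\theta)^2].$$
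The last term equals $\mathbb E[\theta(1-\theta)]/n$. So $n$ times the minimax MSE has limit inferior at least
$$\frac1{\mathbb E[J_\rho(\theta)]}-\mathbb E[\theta(1-\theta)].$$
Let the Beta prior converge weakly to the point mass at $\theta_*$. Since $J_\rho$ is continuous and positive on $[0,1]$, this bound tends to $V_\rho$. ∎

#### B.2.8 Proof of Proposition 5

By Fact 2, $\psi_\rho=3(L_\rho-1)/a_\rho^2$. As in Appendix B.2.4, each text not counted by $\beta(\delta)$ has $\mathbb E[X_i]=W_i$ and $\operatorname{Var}(X_i)\le3/a_\rho^2$.

A counted text has $\rho':=\rho(p_i)>\rho$. If $\rho'<1$, apply (6), and then (5) with the roles of the two levels exchanged:
$$\mathbb E[X_i]=\frac3{a_\rho^2}\mathbb E\big[(L_\rho(u_\rho)-1)L_{\rho'}(u_{\rho'})\big]=\frac3{a_\rho^2}\int(L_{\rho'}-1)L_{\rho'}=\frac{a_{\rho'}^2}{a_\rho^2}\in[0,1].$$
If $\rho'=1$, then (6) gives $\mathbb E[X_i]=0$. In both cases $L_{\rho'}\le2$, so (6) also gives $\mathbb E[X_i^2]\le2\int\psi_\rho^2=6/a_\rho^2$.

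The bias therefore lies in $[-\beta(\delta),0]$. Lemma 5 with $D_\rho=6/a_\rho$ completes the variance bound. ∎

#### B.2.9 Proof of Proposition 6

Let $K=e^{\bar\varepsilon}$. Then $\sinh\varepsilon\le e^\varepsilon-1\le K\varepsilon$ and $1-e^{-\varepsilon}\ge\varepsilon/K$. By (4), for $\delta\le1/2$,
$$2\varepsilon\delta/K\le a_{1-\delta}\le2K\varepsilon\delta.$$
Proposition 5 bounds the MSE of $\hat\lambda_{1-\delta}$ by $b(\delta)^2+3K^4\omega/\delta^2$. The MSE is also at most one, so the upper bound holds with $C=3K^4$. The middle inequality follows from Proposition 1.

For the lower bound, fix any private watermark and estimator. Put $\eta=\sqrt R/(1000K)$. Since $R\ge\min\{1,4\omega\}\ge1/(K^2n)$, there is an $n_0$ depending only on $K$ such that $n\eta\ge40$ for $n\ge n_0$.

**Small samples.** Suppose $n<n_0$. Let the $p_i$ be uniform on disjoint pairs of sequences, and compare $W\equiv0$ with $W\equiv1$. Both populations have $\beta\equiv0$ and no overlap. By privacy, the law of the data under the second is at least $e^{-n\varepsilon}$ times the law under the first. As $x^2+(1-x)^2\ge1/2$, one of the two risks is at least $K^{-n_0}/4\ge K^{-n_0}R/4$. From now on, $n\ge n_0$.

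**Choice of entropy level.** If $\omega>R/8$, take $\delta=1/2$. Otherwise take $\delta=\sqrt{2\omega/R}\le1/2$, in which case the definition of $R$ gives $b(\delta)^2\ge R/2$.

In both cases, a population satisfies $\beta\le b$ whenever $\lambda\le\sqrt{R/2}$ and all its watermarked distributions have weights $(1-\delta,\delta)$. Indeed, its profile vanishes on $(0,\delta]$ and equals $\lambda$ on $(\delta,1/2]$. In both cases we also have $R\le2\omega/\delta^2$, so

$$K\varepsilon\delta\eta\le\tfrac1{500}\sqrt{\max\{1/n,\kappa\}}.\tag{11}$$

For $\theta\in\{0,\eta\}$, we now construct a prior on populations under which the $W_i$ are independent $\operatorname{Bernoulli}(\theta)$ variables. The priors will have two properties.

(i) With probability at least $9/10$, the overlap is at most $\kappa$ and all watermarked distributions have weights $(1-\delta,\delta)$.

(ii) For every key, the two laws of the texts are within total variation distance $1/2$.

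**Case $\kappa\le1/n$.** Use the block prior with $\rho=1-\delta$ and $N=40n$, which gives (i). By Lemma 6, it suffices to prove (ii) for $n$ independent reports with density $1+\theta a_\rho(1-2t)$. Bounding the KL divergence of each report by its $\chi^2$ divergence, the total KL divergence is at most $n\eta^2a_\rho^2/3$. By (11), this is below $10^{-5}$. Pinsker's inequality gives (ii).

**Case $\kappa>1/n$.** Here we hide the watermark in the unknown frequencies of the unwatermarked texts. Let $G=\lceil10/\kappa\rceil\le11/\kappa$. Fix distributions $p^{(1)},\dots,p^{(G)}$ with weights $(1-\delta,\delta)$ on disjoint pairs, and let $B$ be the union of the pairs. Let $\bar p$ be their average, and $\bar q_k$ the average of their watermarked versions.

For $x\in\mathbb R^B$ with coordinate mean $\bar x$, define
$$\nu_x(y)=\frac1{2G}+\frac{x_y-\bar x}{4G},\qquad y\in B.$$
Draw $\xi\in[-1,1]^B$ with independent coordinates of density $\cos^2(\pi t/2)$. Then $\nu_\xi$ is a probability distribution with entries at most $1/G$. Given $\xi$, draw the pairs $(W_i,p_i)$ independently, each time with a fresh uniform index $g\in\{1,\dots,G\}$:

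$$(W_i,p_i)=\begin{cases}(0,\nu_\xi)&\text{with probability }1/2,\\(0,p^{(g)})&\text{with probability }1/2-\theta,\\(1,p^{(g)})&\text{with probability }\theta.\end{cases}$$

Given $\xi$, the expected overlap is at most $\|(\nu_\xi+\bar p)/2\|_2^2\le1/G\le\kappa/10$. Markov's inequality gives (i).

Fix the key and put $h=8G(\bar q_k-\bar p)$, whose coordinates sum to zero. Given $\xi$, the texts are independent with common law
$$\tfrac12\nu_\xi+\tfrac12\bar p+\theta(\bar q_k-\bar p)=\tfrac12\nu_{\xi+\theta h}+\tfrac12\bar p.$$
They thus depend on $(\xi,\theta)$ only through $\xi+\theta h$. So the distance in (ii) is at most the total variation distance between $\xi$ and $\xi+\eta h$.

Privacy changes the mass of the $\delta$-atom of $p^{(g)}$ by at most $(e^\varepsilon-1)\delta$, and the other atom changes by the opposite amount. Hence $|h_y|\le8K\varepsilon\delta$.

The square root of the density of $\xi_y$ is $\chi(t)=\cos(\pi t/2)\mathbf 1\{|t|\le1\}$. It is absolutely continuous, with $\|\chi'\|_2=\pi/2$. Therefore $\|\chi(\cdot-s)-\chi\|_2\le\pi|s|/2$ for all $s$. The squared $L^2$ distance between root densities is subadditive over product measures, and this distance bounds total variation. By (11), the distance in (ii) is at most
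$$\frac\pi2\eta\|h\|_2\le4\pi K\varepsilon\delta\eta\sqrt{2G}\le\frac{4\pi\sqrt{22}}{500}<\frac12.$$

**Conclusion.** Let $\mathbb P_\theta$ be the joint law of the population, the key and the texts. Under $\mathbb P_0$ we have $\lambda=0$. Under $\mathbb P_\eta$, Chebyshev's inequality gives $\lambda\in[\eta/2,3\eta/2]$, except with probability at most $4/(n\eta)\le1/10$.

Call a population *good* if it satisfies the event in (i) and, under $\mathbb P_\eta$, this bound on $\lambda$. Good populations lie in $\mathcal D_n(b,\kappa)$, since $3\eta/2\le\sqrt{R/2}$. By (ii),
$$\mathbb P_0(\hat\lambda\ge\eta/4,\ \text{good})+\mathbb P_\eta(\hat\lambda<\eta/4,\ \text{good})\ge\tfrac12-\tfrac1{10}-\tfrac2{10}=\tfrac15.$$
On both events $|\hat\lambda-\lambda|\ge\eta/4$. Since the population is independent of the key, the worst-case MSE on $\mathcal D_n(b,\kappa)$ is at least
$$\frac12\cdot\frac15\cdot\frac{\eta^2}{16}=\frac{R}{160\,(1000K)^2}.\qquad∎$$
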